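# On Marginal Likelihood for Order Estimation in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of states $k$ of a hidden Markov model is often chosen by maximising the marginal likelihood under Dirichlet priors. For finite alphabets, consistency without an upper bound on $k$ is known only after subtracting a penalty of order $k^3\log n$. We show that the need for this penalty depends on the Dirichlet parameter $\alpha$, with a sharp threshold at $\alpha=1$. For every $\alpha<1$, including the Krichevsky–Trofimov choice $\alpha=1/2$, the unpenalised score is inconsistent at identifiable models with positive parameters, and a cubic penalty is necessary. For every $\alpha\ge1$, it is strongly consistent with no penalty and no upper bound. This holds at every model with positive parameters, an invertible transition matrix and distinct emission distributions, except the uniform i.i.d. source.

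## 1 Introduction

A hidden Markov model (HMM) has two components: (i) an unobserved Markov chain on $k$ states, and (ii) an emission distribution for each state. Order estimation is the task of recovering the smallest $k$ that explains an observed sequence. We assume a finite alphabet and score each order by its marginal likelihood $M_k$, with independent symmetric Dirichlet priors of parameter $\alpha$ on all transition and emission rows. The value $\alpha=1/2$ gives the Krichevsky–Trofimov (KT) mixture, and $\alpha=1$ gives the uniform prior.

For fully observed Markov chains, the KT score is consistent under a logarithmic bound on the order [5]. Without a bound it fails at the uniform i.i.d. source [6]. For HMMs, Liu and Narayan [11] proved consistency of a penalised KT estimator given an upper bound. Gassiat and Boucheron [9] removed the bound, using a penalty of order $k^3\log n$ (see also [2, Chapter 15]). This penalty is much larger than the number of parameters times $\log n$. To our knowledge, it has remained open whether it can be reduced or dropped.

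Other results leave this question unanswered. Gassiat and Rousseau [10] derive a consistent estimator from posterior concentration, and it is not the maximiser of $M_k$. Chen, Fuh and Kao [3] prove consistency of the marginal likelihood over a bounded range of orders, under regularity conditions on the emission family and the prior. Recent work on BIC [16] also compares finitely many models. Singular learning theory [14, 15] expresses $\log M_k$ through a learning coefficient, but consistency then requires this coefficient to be strictly larger in overfitted models [8].

We prove two results.

1. **If $\alpha<1$, the score is inconsistent**, even when only two orders are compared. Any consistent penalty $c(k)\log n$ must have $c(k)=\Omega(k^3)$, so the penalty of [9] has optimal order in $k$ (Theorem 2 and Corollary 1).
2. **If $\alpha\ge1$, the score is strongly consistent** with neither a penalty nor a bound, at every regular source except the uniform i.i.d. one (Theorem 3).

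The first result contrasts with finite mixtures, where small Dirichlet parameters make the posterior empty the superfluous components [12]. In an HMM, a few extra states can turn a dense transition matrix into a sparse one, and a small $\alpha$ rewards sparsity.

Section 2 fixes notation, and Section 3 reduces the comparison of scores to a comparison of prior masses. Section 4 bounds these masses for a fixed order. Section 5 gives the counterexample. Section 6 treats orders that grow with the sample size, and Section 7 combines the bounds. Section 8 concludes.

## 2 Definitions and Notation

- The alphabet is $[m]=\{1,\dots,m\}$ with $m\ge2$. We write $x$ for a symbol and $u,v,w$ for words, possibly empty. The all-ones column vector is $\mathbf 1$.

- A parameter $\theta=(Q,O)\in\Theta_k$ consists of a $k\times k$ transition matrix and a $k\times m$ emission matrix with rows $O_i$. The dimension of $\Theta_k$ is $d(k)=k(k+m-2)$.

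- Put $D_x=\operatorname{diag}(O_{1x},\dots,O_{kx})$ and $A_x=D_xQ$, so that $\sum_xA_x=Q$. Let $A_w$ be the product of these matrices along $w$. If the hidden chain $(Z_t)$ starts from the row vector $\mu$, then the observations $(X_t)$ begin with $w$ with probability $\mu A_w\mathbf 1$. We write $P_\theta$ for the law with a uniform start.

- Under the prior $\pi_k$, all rows of $Q$ and $O$ are independent and Dirichlet$(\alpha,\dots,\alpha)$. The score is
$$M_k(w)=\int P_\theta(w)\,\pi_k(d\theta).$$

**Definition 1 (Regular source).** A stationary HMM $(\mu^0,Q^0,O^0)$ with $r$ states is *regular* if $Q^0$ and $O^0$ have positive entries, $Q^0$ is invertible, and the rows of $O^0$ are distinct.

The last two conditions are the usual ones for identifiability [1]. We allow $r>m$. Throughout, $X^n=X_1\cdots X_n$ is drawn from a regular source with law $P$, and $d=d(r)$. The score is *strongly consistent* at $P$ if, almost surely, $M_r(X^n)>\sup_{k\ne r}M_k(X^n)$ for all large $n$.

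**Definition 2 (Realisation).** A *realisation* with $k$ states is a real triple $(\mu,Q,O)$ with unit row sums such that $\mu Q=\mu$ and $\mu A_w\mathbf 1=P(w)$ for all $w$. It is *stochastic* if its entries are non-negative.

Finally, fix a non-constant column vector $y\in\mathbb R^m$ for which the numbers $p^0_j=O^0_jy$ are distinct. In any realisation, we call $p_i=O_iy$ the *label* of state $i$. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 3 Scores and Prior Mass

We begin with two algebraic facts, the first of which is classical.

**Lemma 1.**

(a) The vectors $A^0_v\mathbf 1$ span $\mathbb R^r$, and so do the vectors $\mu^0A^0_u$. Every realisation has at least $r$ states, and those with exactly $r$ states are permutations of the true one.

(b) In any realisation with $Q$ invertible, $\sum_i\mu_i\delta_{p_i}=\sum_j\mu^0_j\delta_{p^0_j}$.

*Proof.* (a) Each span is invariant under $Q^0$, hence under its inverse, and hence under $D^0_x=A^0_x(Q^0)^{-1}$. The $D^0_x$ generate all diagonal matrices, because the rows of $O^0$ are distinct. Since $\mathbf 1$ and $\mu^0$ have no zero entries, both spans are full. Thus the Hankel matrix $(P(uv))_{u,v}$ has rank $r$, and at least $r$ states are needed.

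In an $r$-state realisation both spans must again be full. So $A^0_v\mathbf 1\mapsto A_v\mathbf 1$ defines an invertible matrix $T$ with $T\mathbf 1=\mathbf 1$, $\mu T=\mu^0$ and $A_xT=TA^0_x$. It follows that $QT=TQ^0$ and $D_xT=TD^0_x$. Hence $T_{ij}\neq0$ forces $O_i=O^0_j$, and $T$ is a permutation matrix.

(b) The Cayley–Hamilton theorem for $Q\oplus Q^0$ gives one polynomial $\psi$ with $Q^{-1}=\psi(Q)$ and $(Q^0)^{-1}=\psi(Q^0)$. Then $\operatorname{diag}(p)=(\sum_xy_xA_x)\,\psi(\sum_xA_x)$, and likewise for the source. Each moment $\mu\operatorname{diag}(p)^s\mathbf 1$ is therefore the same linear combination of the numbers $P(w)$ in both realisations. ∎

The next two lemmas follow the method of prior mass and tests that goes back to Schwartz [13].

**Lemma 2.** Let $(\mu^*,Q^*,O^*)$ be a stochastic realisation with $k$ states. Suppose that $O^*$ and $(Q^*)^2$ are positive and that $Q^*$ has $z$ zero entries. Then, almost surely,
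$$\frac{M_k(X^n)}{P(X^n)}\ge n^{-(d(k)-(1-\alpha)z)/2-o(1)}.$$

*Proof.* Let $B_n\subset\Theta_k$ be the sup-norm ball of radius $n^{-1/2}$ around $\theta^*=(Q^*,O^*)$. In each row, use as coordinates all entries except one positive entry. A zero coordinate contributes a factor of order $n^{-\alpha/2}$ to the prior mass, and any other contributes $n^{-1/2}$. Hence $\pi_k(B_n)\ge c\,n^{-(d(k)-(1-\alpha)z)/2}$.

Now reveal every second hidden state. The step from $Z_t$ to $(X_t,X_{t+1},Z_{t+2})$ has probabilities $(A_xA_{x'})_{ij}$, which are polynomial in $\theta$ and positive at $\theta^*$. Let $a$ be a fixed positive probability vector and $a'$ a probability vector within $O(n^{-1/2})$ of it. For fixed $s>0$ we have $\sum_ia_i(a_i/a_i')^s=1+O(1/n)$, because the linear term vanishes.

If both chains start from $\mu^*$, the likelihood ratio over $\lceil n/2\rceil$ such steps therefore has a bounded $s$-th moment. Discarding variables cannot increase this moment, by convexity. Replacing $\mu^*$ by the uniform start lowers the likelihood by a factor of at most $k$. So $\mathbb E\,(P(X^n)/P_\theta(X^n))^s\le C_s$ on $B_n$, and Jensen's inequality gives
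$$\mathbb E\left(\frac{\pi_k(B_n)P(X^n)}{M_k(X^n)}\right)^s\le C_s.$$
For any $\delta>0$, take $s=2/\delta$. By Markov's inequality and Borel–Cantelli, the ratio in parentheses is eventually below $n^\delta$. ∎

For upper bounds, fix a word length $\ell$ and define
$$\Phi(\mu,\theta)=\Big(\mu Q-\mu,\ \big(\mu A_w\mathbf 1-P(w)\big)_{|w|\le\ell}\Big),$$
$$\mathcal N_k(\varepsilon)=\{\theta\in\Theta_k:\ \|\Phi(\mu,\theta)\|_\infty\le\varepsilon\text{ for some probability vector }\mu\}.$$
Leaving $\mu$ free avoids any assumption on how fast $Q$ mixes. Let $\varepsilon_n=n^{-1/2}\log n$. Let $E_n$ be the event that every non-empty word $w$ of length at most $\ell$ has frequency in $X^n$ within $\varepsilon_n$ of $P(w)$.

**Lemma 3.**

(a) With constants independent of $k$,
$$P(E_n^c)\le Ce^{-c\log^2n},\qquad M_k(E_n)\le\pi_k(\mathcal N_k(2\varepsilon_n))+Cke^{-c\log^2n}.$$

(b) Let $I_n$ be finite sets of orders with $\sum_{k\in I_n}M_k(E_n)\le n^{-\beta+o(1)}$. Then, almost surely as $n\to\infty$ along the powers of two,
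$$\sup_{t\ge n}\ \sum_{k\in I_n}\frac{M_k(X^t)}{P(X^t)}\le n^{-\beta+o(1)}.$$

*Proof.* (a) Let $\hat\mu$ be the empirical distribution of $Z_1,\dots,Z_n$ under $P_\theta$. The variables $1\{Z_{t+1}=i\}-Q_{Z_ti}$ are bounded martingale differences. So are the variables $1\{X_t\cdots X_{t+|w|-1}=w\}-(A_w\mathbf 1)_{Z_t}$, along each residue class of $t$ modulo $\ell$.

By Azuma's inequality, outside an event of probability $Cke^{-c\log^2n}$, we have $\|\hat\mu Q-\hat\mu\|_\infty\le\varepsilon_n$ and every word frequency is within $\varepsilon_n$ of $\hat\mu A_w\mathbf 1$. If $E_n$ also occurs, then $\theta\in\mathcal N_k(2\varepsilon_n)$. Integrating over $\theta$ gives the second inequality.

For the first, apply the same estimates under $P$ with a small multiple of $\varepsilon_n$. Positivity of $Q^0$ gives $\|\hat\mu-\mu^0\|_1\le C\|\hat\mu Q^0-\hat\mu\|_1$.

(b) The sum is a non-negative $P$-martingale in $t$. Apply Ville's inequality from time $n$. The probability that $E_n$ occurs and the supremum exceeds $n^{-\beta+\delta}$ is at most $n^{-\delta+o(1)}$. This and $P(E_n^c)$ are summable along the powers of two. ∎

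## 4 Exploiting the Tensor Structure

We now bound $\pi_k(\mathcal N_k(\varepsilon))$ for fixed $k$. The difficulty is that $P$ has many realisations that do not arise from duplicating states. Without classifying them, we show that the law can be moved in at least $d$ independent directions at each one.

In Lemmas 4 and 5, $(\mu,Q,O)$ is a stochastic realisation with $Q$ irreducible. Define functions on words by
$$g_i(u)=(\mu A_u)_i,\qquad b_i(v)=(A_v\mathbf 1)_i,\qquad h_i(v)=(QA_v\mathbf 1)_i.$$
Let $G$, $B$ and $H\subseteq B$ be their spans. A superscript $0$ refers to the source. As a function of $(u,x,v)$, the probability $P(uxv)$ is the tensor
$$\mathsf P=\sum_ig_i\otimes O_i\otimes h_i=\sum_jg^0_j\otimes O^0_j\otimes h^0_j.\tag{1}$$
By Lemma 1(a) and the invertibility of $Q^0$, the $g^0_j$ are linearly independent, and so are the $h^0_j$. Contracting (1) with dual functionals gives
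$$g^0_j\otimes O^0_j\in\operatorname{span}_i\{g_i\otimes O_i\},\qquad O^0_j\otimes h^0_j\in\operatorname{span}_i\{O_i\otimes h_i\}.\tag{2}$$
In particular, $G^0\subseteq G$ and $H^0\subseteq H$.

Let $\mathcal T\subseteq G\otimes\mathbb R^m\otimes H$ be spanned by three families:

- (T1) the tensors $g_i\otimes O_i\otimes h_l$;
- (T2) the tensors $g_l\otimes O_i\otimes h_i$;
- (T3) the tensors $\sum_ig_i\otimes z_i\otimes h_i$, where $z_i\mathbf 1=0$ for all $i$, and $z_iy=z_ly$ whenever $p_i=p_l$.

This is a subspace of the Terracini tangent space of the first decomposition in (1).

**Lemma 4.** $\dim\mathcal T\ge\dim G\cdot\dim H+d$.

*Proof.* Let $\sigma$ and $\tau$ contract the middle factor with $\mathbf 1$ and with $y$, respectively. By (T1), $\sigma(\mathcal T)=G\otimes H$. So we must show that $\mathcal K=\mathcal T\cap\ker\sigma$ has dimension at least $d=r^2+r(m-2)$.

The space $\mathcal K\cap\ker\tau$ contains $g_i\otimes z\otimes h_i$ whenever $z\mathbf 1=zy=0$. Some $r$ of the $g_i$ are independent and no $h_i$ is zero, so this space has dimension at least $r(m-2)$. It remains to prove that $\tau(\mathcal K)\supseteq G^0\otimes H^0$.

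Let $\Lambda$ be a linear functional on $G\otimes H$ that vanishes on $\tau(\mathcal K)$. Then $\Lambda\tau=\Lambda'\sigma$ on $\mathcal T$ for some functional $\Lambda'$. Give $g_i,h_i$ the label $p_i$, and give $g^0_j,h^0_j$ the label $p^0_j$. If $g$ has label $p$ and $h$ has label $p'$, then (T1), (T2) and (2) yield
$$p\,\Lambda(g\otimes h)=\Lambda'(g\otimes h)=p'\,\Lambda(g\otimes h).$$
Hence
$$\Lambda(g\otimes h)=0\quad\text{whenever the labels differ.}\tag{3}$$

For each label $p$, define a linear operator on $H$ by
$$N_ph=\sum_{i:\,p_i=p}\Lambda(g_i\otimes h)\,h_i-\sum_{j:\,p^0_j=p}\Lambda(g^0_j\otimes h)\,h^0_j.$$
Applying $\sigma$ to (1) shows that $\sum_pN_p=0$. By (3), $N_pN_{p'}=0$ for $p\ne p'$. Therefore $N_p^2=0$, and $N_p$ has trace zero.

Choose $z$ with $z\mathbf 1=0$ and $zy=1$, and take $z_i=z\,1\{p_i=p\}$ in (T3). This gives $\sum_{i:\,p_i=p}\Lambda(g_i\otimes h_i)=0$. The true labels are distinct, so the trace identity at $p=p^0_j$ reduces to $\Lambda(g^0_j\otimes h^0_j)=0$. Together with (3), this shows that $\Lambda$ vanishes on $G^0\otimes H^0$. ∎

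A *tangent vector* at a realisation is a triple $(\dot\mu,\dot Q,\dot O)$ with zero row sums and $\dot\mu(I-Q)=\mu\dot Q$. Let $J$ map it to the corresponding derivative of $(\mu A_w\mathbf 1)_w$, taken over all words. We call a tangent vector *conservative* if
$$\dot Q(\ker Q)\subseteq\operatorname{im}Q,\qquad\text{and}\qquad\dot O_iy=\dot O_ly\ \text{ whenever }p_i=p_l.\tag{4}$$
Here $Q$ acts on column vectors. To first order, a conservative vector neither raises the rank of $Q$ nor separates equal labels.

**Lemma 5.** The restriction of $J$ to conservative tangent vectors has rank at least $d$.

*Proof.* To a pair $(\dot Q,\dot O)$ associate the function
$$\mathsf I(u,x,v)=\mu A_u\dot A_xA_v\mathbf 1,\qquad\text{where }\dot A_x=\dot D_xQ+D_x\dot Q.$$
For $\Psi\in G\otimes B$, put $\partial\Psi(u,x,v)=\Psi(u,xv)-\Psi(ux,v)$. Let $\mathcal C=\partial(G\otimes B)$.

*Step 1: a tangent vector in $\ker J$ has $\mathsf I\in\mathcal C$.* Write $g(u)=\mu A_u$ and $b(v)=A_v\mathbf 1$. Since the derivative of $g(u)b(v)$ vanishes,
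$$\Psi(u,v):=g(u)\dot b(v)=-\dot g(u)b(v).$$
The first form lies in $G$ as a function of $u$, and the second lies in $B$ as a function of $v$. So $\Psi\in G\otimes B$. The identity $\dot b(xv)=\dot A_xb(v)+A_x\dot b(v)$ then gives $\mathsf I=\partial\Psi$.

*Step 2: modulo $\mathcal C+\mathbb R\mathsf P$, every element of $\mathcal T$ is the function $\mathsf I$ of a conservative tangent vector.* For (T3), take $\dot O_i=z_i$ and $\dot Q=0$. For (T1), take $\dot Q=e_ie_l^\top Q$ and $\dot O=0$. The tensor in (T2) is $g_l(u)b_i(xv)$. Modulo $\mathcal C$ it equals $g_l(ux)b_i(v)$, which comes from $\dot Q=Qe_le_i^\top$.

These choices satisfy (4), but the row sums of $\dot Q$ may be non-zero. By irreducibility, $\dot Q\mathbf 1=\lambda\mathbf 1+(I-Q)a$ for some scalar $\lambda$ and vector $a$. Replace $\dot Q$ by
$$\dot Q-\lambda Q-\operatorname{diag}(a)Q+Q\operatorname{diag}(a).$$
This matrix has zero row sums and still satisfies (4). The function $\mathsf I$ decreases by $\lambda\mathsf P+\partial(\sum_ia_i\,g_i\otimes b_i)$. Irreducibility also provides $\dot\mu$ with $\dot\mu\mathbf 1=0$ and $\dot\mu(I-Q)=\mu\dot Q$.

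*Step 3: $\dim(\mathcal T\cap\mathcal C)\le\dim G\cdot\dim H-1$.* Suppose $\partial\Psi\in\mathcal T$. The function $v\mapsto\Psi(u,xv)$ always lies in $H$, so $\Psi(ux,\cdot)\in H$ for all $u,x$. Stationarity gives $\Psi(\emptyset,\cdot)=\sum_x\Psi(x,\cdot)$, and hence $\Psi\in G\otimes H$. Moreover, the non-zero function $\Psi(u,v)=P(uv)$ has $\partial\Psi=0$, which removes one dimension.

By Steps 1 and 2, the rank in question is at least $\dim\mathcal T-\dim(\mathcal T\cap\mathcal C)-1$. Step 3 and Lemma 4 complete the proof. ∎

Lemma 5 supplies $d$ constraints. When there are superfluous states, the non-conservative directions supply a further one.

**Theorem 1 (Fixed orders).** Fix $k$ and let $\ell$ be large enough. For all small $\varepsilon>0$:

(a) if $k<r$, then $\mathcal N_k(\varepsilon)$ is empty;

(b) if $k=r$, then $\pi_k(\mathcal N_k(\varepsilon))\le C\varepsilon^d$, for any $\alpha>0$;

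(c) if $k>r$ and $\alpha\ge1$, then $\pi_k(\mathcal N_k(\varepsilon))\le C\varepsilon^{d+\delta}$ for some $\delta>0$.

*Proof.* Regard $\Phi$ as a polynomial map on the affine space of triples with unit row sums. By Hilbert's basis theorem, for large $\ell$ its components generate the same ideal as the equations for all words. Its zeros are then the realisations, and at each zero $\ker d\Phi=\ker J$. The block $\mu Q-\mu$ has rank $k-1$, as one sees by taking $\dot Q=\mathbf 1\nu$ with $\nu\mathbf 1=0$. Thus
$$\operatorname{rank}d\Phi=k-1+\operatorname{rank}J.$$
Part (a) follows from Lemma 1(a) and compactness. For the other parts, fix a stochastic realisation $\xi=(\mu,Q,O)$.

*Step 1: $\operatorname{rank}J\ge d$.* The support of $\mu$ is a union of closed irreducible classes. Since $P$ is ergodic, it is extreme among stationary laws, so each class generates $P$. Fix one class $S$ and apply Lemma 5 to it.

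We extend each conservative vector on $S$ to all $k$ states. Multiply $\dot\mu$ by $\mu(S)$ and fill all new entries with zeros, except in the rows of $\dot Q$ with $\mu_i=0$. Those rows affect neither $J$ nor the tangency condition, and we choose them as follows.

For $v\in\ker Q$ we have $v_S\in\ker Q_{SS}$. By (4), $\dot Q_{SS}v_S=Q_{SS}\phi(v)_S$ for a linear map $\phi$ whose values vanish outside $S$. Choose the free rows so that $\dot Qv=Q\phi(v)$ on $\ker Q$ and $\dot Q\mathbf 1=0$. This is possible because $\mathbf 1\notin\ker Q$.

Let $U$ be the span of the extended vectors. Then $\dim J(U)\ge d$. Every vector in $U$ has $\dot Q(\ker Q)\subseteq\operatorname{im}Q$, has $\dot\mu_i=0$ and $\dot O_i=0$ outside $S$, and moves equal labels in $S$ at equal speeds.

*Step 2: a further equation when $k>r$.* Choose $k-1+d$ components of $\Phi$ with independent differentials at $\xi$, and call them $s$. Complete them to local analytic coordinates $(s,s')$ centred at $\xi$. We claim that some component of $\Phi$ does not vanish identically on $\{s=0\}$ near $\xi$.

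Suppose otherwise. Then $\{s=0\}$ is a manifold of realisations and $\operatorname{rank}J=d$. So $J(U)=\operatorname{im}J$, and every vector in $\ker J$ is the velocity of an analytic curve of realisations through $\xi$.

Choose a matrix $W$ with $W\mathbf 1=0$ that induces an isomorphism $\ker Q\to\mathbb R^k/\operatorname{im}Q$. Consider a tangent vector with
$$\dot\mu=\tfrac1k\mathbf 1^\top-\mu,\qquad\dot Q=W+\mathbf 1\big(\dot\mu(I-Q)-\mu W\big),\qquad\dot O_iy=i.$$
As $\mathbf 1\in\operatorname{im}Q$, the matrix $\dot Q$ induces the same isomorphism as $W$. Subtract a vector of $U$ with the same image under $J$, and follow a curve of realisations with the resulting velocity.

The subtraction leaves the induced isomorphism unchanged. Hence $\det Q(t)$ vanishes at $t=0$ to order exactly $\dim\ker Q$, and $Q(t)$ is invertible for small $t>0$. All entries of $\mu(t)$ are positive for such $t$. By Lemma 1(b), every label $p_i(t)$ lies in $\{p^0_1,\dots,p^0_r\}$, so by continuity every label is constant.

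However, the label of a state $i\notin S$ has speed $i\neq0$. Two states $i\ne l$ of $S$ with equal labels have speeds differing by $i-l\ne0$. So all states lie in $S$ and carry distinct true labels. This gives $k\le r$, a contradiction.

*Step 3: volumes.* For $k>r$, let $\varphi$ be the component found in Step 2. Near $\xi$, the condition $\|\Phi\|_\infty\le\varepsilon$ implies $\|s\|_\infty\le\varepsilon$ and $|\varphi(0,s')|\le C\varepsilon$. A non-zero real analytic function is at most $\varepsilon$ in absolute value on a set of local volume $O(\varepsilon^\delta)$, for some $\delta>0$. This follows from Weierstrass preparation, which reduces it to a monic polynomial in one variable.

The local volume is therefore $O(\varepsilon^{k-1+d+\delta})$. For $k=r$, Step 1 gives the same bound with $\delta=0$. By compactness, a bound of this form holds on the whole set of stochastic triples.

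If $\mu$ witnesses $\theta\in\mathcal N_k(\varepsilon)$, then $\|\Phi((1-\varepsilon)\mu+\varepsilon\nu,\theta)\|_\infty\le2\varepsilon$ for every probability vector $\nu$. These vectors fill a set of volume $c\,\varepsilon^{k-1}$. By Fubini's theorem, $\mathcal N_k(\varepsilon)$ has volume $O(\varepsilon^{d+\delta})$.

For $\alpha\ge1$ the prior density is bounded, which proves (c). For $k=r$, Lemma 1(a) and compactness confine $\mathcal N_r(\varepsilon)$ to small neighbourhoods of interior points. There the density is bounded for every $\alpha$, which proves (b). ∎

## 5 Exploiting Sparse Realisations

For $\alpha<1$ the prior density is unbounded at the boundary, and this changes the answer. Call a source *sticky* if
$$Q^0=\rho I+(1-\rho)\mathbf 1\nu,$$
where $0<\rho<1$ and $\nu$ is a positive probability vector. At each step the chain keeps its state with probability $\rho$, and otherwise redraws it from $\nu$. The matrix $Q^0$ is positive and invertible. So a sticky source is regular whenever its emission rows are positive and distinct.

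**Lemma 6.** A regular sticky source has a stochastic realisation with $r+m$ states in which $O$ and $Q^2$ are positive and $Q$ has $r(r-1)$ zero entries.

*Proof.* We route every redraw through one of $m$ new states. Choose a positive stochastic $m\times m$ matrix $F$ so close to the identity that $W=O^0F^{-1}$ is positive. The rows of $W$ sum to one. For a new state $a$ and an old state $j$, put
$$\omega_a=\sum_j\nu_jW_{ja},\qquad\kappa_{aj}=\nu_jW_{ja}/\omega_a.$$
The old state $j$ emits from $O^0_j$, and the new state $a$ emits from $F_a$. Set
$$Q=\begin{pmatrix}\rho I&(1-\rho)\mathbf 1\omega\\ \rho\kappa&(1-\rho)\mathbf 1\omega\end{pmatrix},\qquad\mu=\big(\rho\nu,\ (1-\rho)\omega\big).$$
Since $\omega\kappa=\nu$, we have $\mu Q=\mu$. The zeros of $Q$ are the off-diagonal entries of its first block. Any two states are joined through a new state, so $Q^2$ is positive.

We show by induction on $|v|$ that
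$$b_j(v)=b^0_j(v),\qquad\sum_a\omega_ab_a(v)=\sum_j\nu_jb^0_j(v).\tag{5}$$
Both identities hold for the empty word. If they hold for $v$, then $h_j(v)=h^0_j(v)$ and $h_a(v)=\sum_j\kappa_{aj}h^0_j(v)$. Hence $b_j(xv)=b^0_j(xv)$, and
$$\sum_a\omega_ab_a(xv)=\sum_{j,a}\nu_jW_{ja}F_{ax}h^0_j(v)=\sum_j\nu_jb^0_j(xv).$$
Finally, (5) gives $\mu A_v\mathbf 1=\nu A^0_v\mathbf 1=P(v)$. ∎

**Theorem 2 (Inconsistency).** For every regular sticky source, almost surely,
$$\frac{M_{r+m}(X^n)}{M_r(X^n)}\ge n^{\chi(r)/2-o(1)},\qquad\chi(r)=(1-\alpha)\,r(r-1)-2m(r+m-1).$$
If $\alpha<1$, the ratio therefore tends to infinity whenever $r$ is large enough.

*Proof.* Theorem 1(b) and Lemma 3 give $M_r(X^n)/P(X^n)\le n^{-d/2+o(1)}$. Lemmas 2 and 6 give
$$M_{r+m}(X^n)/P(X^n)\ge n^{-(d(r+m)-(1-\alpha)r(r-1))/2-o(1)}.$$
It remains to note that $d(r+m)-d(r)=2m(r+m-1)$. ∎

As an example, take the KT score and a binary alphabet. Then $\chi(10)=45-44=1$. For every regular sticky source with ten states, the score eventually prefers twelve states to ten. No fixed prior with full support on the orders can repair this.

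The proof uses the value of $\alpha$ only at order $r+m$. It therefore also covers order-dependent parameters with $\limsup_k\alpha_k<1$, such as $\alpha_k\propto1/k$.

**Corollary 1.** Let $\alpha<1$. Suppose that maximising $\log M_k(X^n)-c(k)\log n$ is consistent, even in probability, at every regular source with $r\ge2$. Then
$$c(k)\ge\frac{1-\alpha}{6m}\,k^3-O(k^2).$$

*Proof.* By Theorem 2, we need $c(r+m)-c(r)\ge\chi(r)/2$ for every $r\ge2$. Sum this over $r=k-m,k-2m,\dots$ ∎

## 6 Exploiting the Randomness of Large Models

From now on $\alpha\ge1$. The constants in Theorem 1 depend on $k$, so growing orders need other bounds. We represent the prior by
$$Q_{il}=\gamma_{il}\Big/\sum_{l'}\gamma_{il'},$$
where the $\gamma_{il}$ are independent Gamma$(\alpha)$ variables. Their densities are at most one.

For a map $f$ into $\mathbb R^N$, let $\operatorname{Jac}f$ be the maximum of $|\det(df\,u_1,\dots,df\,u_N)|$ over unit vectors $u_1,\dots,u_N$.

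**Lemma 7.** Let $f$ map the $k^2$ variables $\gamma_{il}$ to $\mathbb R^N$. Suppose that, whenever all but $N$ variables are fixed, each component is a ratio of polynomials of degree at most $\Delta$ with non-vanishing denominator. Then, for every $a\in\mathbb R^N$,
$$\Pr\big(\|f-a\|_\infty\le\varepsilon,\ \operatorname{Jac}f\ge\kappa\big)\le(2\Delta k^4\varepsilon)^N/\kappa.$$

*Proof.* By multilinearity, some $N\times N$ minor of $df$ is at least $\kappa k^{-2N}$ in absolute value. There are at most $k^{2N}$ minors. Fix one and condition on the other variables. By Bézout's theorem, each value of $f$ has at most $\Delta^N$ preimages at which this minor is non-zero. The area formula bounds the volume of the relevant set, and hence its probability, by $\Delta^N(2\varepsilon)^Nk^{2N}/\kappa$. ∎

**Lemma 8.** There is a constant $k_1>r$ such that, for $\ell\ge2d+5$ and uniformly over $k_1\le k\le\log^2n$,
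$$\pi_k(\mathcal N_k(2\varepsilon_n))\le n^{-d/2-1+o(1)}.$$

*Proof.* We show that a random model is unlikely to match $L=2d+4$ autocorrelations of the source. Define $\eta$ by $\eta^{5+3^L}=n^{-1/4}$, and put $\eta_s=\eta^{3^s}$. Choose a constant integer $N>\max(3L,r)$ with $\eta^{N-3L}\le n^{-d/2-1}$, and set $k_1=2N$. The symbols $\lesssim$ and $\gtrsim$ hide factors polynomial in $\log n$.

Let $\bar\mu$ be the stationary vector of $Q$. Define
$$v_0=\mathbf 1,\qquad v_1=D_1\mathbf 1,\qquad v_{s+1}=Qv_s\quad(s\ge1),\qquad f_t=\bar\mu D_1v_{t+1}\quad(1\le t\le L).$$
Thus $f_t$ is the stationary probability that $X_0=X_t=1$. Let $\lambda_s$ be the least singular value of $V_s=[v_0,\dots,v_s]$.

We apply Lemma 7 conditionally on $O$, so we first check its degree condition. If at most $N$ of the $\gamma_{il}$ vary, then at most $N$ rows of $Q$ vary, each an affine vector divided by an affine function. The vector $\bar\mu$ is proportional to the principal minors of $I-Q$ of order $k-1$, which are affine in each row. So the $f_t$ and the entries of $V_L$ have degrees bounded in terms of $N$ and $L$ alone.

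*Step 1: a good event.* Let $\Omega$ be the event that all row sums of $\gamma$ are at most $\log^3n$ and that some pair $l,l'$ satisfies
$$\gamma_{il},\gamma_{il'}\ge\eta\ \text{ for all }i,\qquad|O_{l1}-O_{l'1}|\ge\eta.$$
The row-sum condition fails with probability $n^{-\omega(1)}$. Each of $N$ disjoint pairs fails independently with probability $\lesssim\eta$. Hence $\Pr(\Omega^c)\lesssim\eta^N$.

On $\Omega$, all entries in columns $l$ and $l'$ of $Q$ are $\gtrsim\eta$. It follows that
$$\lambda_1\ge\eta/2\ge\eta_1,\qquad\operatorname{Var}_{\bar\mu}(v_1)\gtrsim\eta^4,\qquad\|\mu-\bar\mu\|_1\lesssim\|\mu Q-\mu\|_1/\eta.\tag{6}$$
The last bound holds for every probability vector $\mu$, by Doeblin's contraction.

*Step 2: the matrix $V_L$ is well conditioned.* Fix $2\le s\le L$. Suppose that $\Omega$ occurs, $\lambda_{s-1}\ge\eta_{s-1}$ and $\lambda_s<\eta_s$. A fixed $\eta_s$-net of the unit sphere of $\mathbb R^{s+1}$, with $O(\eta_s^{-s})$ points, then contains a point $q=(q_0,\dots,q_s)$ with $\|V_sq\|\lesssim\eta_s$. Since
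$$\|V_sq\|\ge\eta_{s-1}\sqrt{1-q_s^2}-\sqrt k\,|q_s|,$$
we have $|q_s|\gtrsim\eta_{s-1}$.

Choose a row vector $\nu$ with $\nu v_{s-1}=1$, $\nu v_j=0$ for $j<s-1$, and $\|\nu\|\le1/\eta_{s-1}$. The perturbation $\dot Q=e_i\nu$ has zero row sums and comes from a perturbation of $\gamma$ of length $\lesssim1/\eta_{s-1}$. It gives $\dot v_j=0$ for $j<s$ and $\dot v_s=e_i$.

The first $N$ coordinates of $V_sq$ therefore have $\operatorname{Jac}\gtrsim\eta_{s-1}^{2N}$. By Lemma 7 and a union bound over the net, the supposed event has probability
$$\lesssim\eta_s^{-s}\,(\eta_s/\eta_{s-1}^2)^N=\eta_{s-1}^{N-3s}\le\eta^{N-3L}.$$
Summing over $s$ gives $\Pr(\Omega,\ \lambda_L<\eta_L)\lesssim n^{-d/2-1}$.

*Step 3: the autocorrelations.* Suppose that $\Omega$ occurs and $\lambda_L\ge\eta_L$. For $1\le s\le L$, choose $\nu_s$ with $\nu_sv_j=1\{j=s\}$ for $0\le j\le L$, and $\|\nu_s\|\le1/\eta_L$. Put $a=v_1-(\bar\mu v_1)\mathbf 1$.

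The perturbation $\dot Q=a\nu_s$ has zero row sums and leaves $\bar\mu$ unchanged. It gives $\dot f_t=0$ for $t<s$, and $\dot f_s=\bar\mu D_1a=\operatorname{Var}_{\bar\mu}(v_1)$. By this triangular structure and (6), $f=(f_1,\dots,f_L)$ has $\operatorname{Jac}f\gtrsim(\eta^4\eta_L)^L$.

If also $\theta\in\mathcal N_k(2\varepsilon_n)$, then (6) puts $f$ within $\lesssim n^{-1/2}/\eta$ of its value under $P$. By Lemma 7, all this happens with probability
$$\lesssim\big(n^{-1/2}/(\eta^5\eta_L)\big)^L=n^{-L/4}=n^{-d/2-1}.\qquad∎$$

Still larger models fail for a simpler reason: their predictions are nearly uniform.

**Lemma 9.** Suppose $P$ is not the uniform i.i.d. law. If $\ell$ is large enough and $\varepsilon$ is small enough, then $\pi_k(\mathcal N_k(\varepsilon))\le ke^{-ck}$ for all $k$, with $c$ independent of $k$.

*Proof.* Since $P$ is stationary and not uniform, there are a non-empty word $w$, a symbol $x$ and $\zeta>0$ with $P(wx)\ge P(w)/m+3\zeta$. Take $\ell>|w|$ and $\varepsilon<\zeta$. For any $\theta$ and any probability vector $\mu$,
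$$\mu A_{wx}\mathbf 1\le(\mu A_w\mathbf 1)\max_i(QO)_{ix}.$$
So $\theta\in\mathcal N_k(\varepsilon)$ forces $(QO)_{ix}>1/m+\zeta$ for some $i$. This means that $\sum_l\gamma_{il}(O_{lx}-1/m-\zeta)>0$. The $k$ summands are i.i.d., with negative mean and a finite exponential moment. Chernoff's bound and a union bound over $i$ finish the proof. ∎

A union bound cannot cover infinitely many orders, so the last bound is deterministic. It uses the fact that each occupied row of a symmetric Dirichlet–multinomial score contributes a factor of at most $1/m$. Bounds of this kind are used to prune parent sets in Bayesian networks ([7]; see also [4, Theorem 1]).

**Lemma 10.** If $|w|=n$ and $k\ge n^2$, then $M_k(w)\le e^{2m}m^{-n}$. For fixed $w$, $M_k(w)\to m^{-n}$ as $k\to\infty$.

*Proof.* Integrate out the parameters. Let $R$ count the times at which the hidden path enters a state it has already visited. The first emission from each state has predictive probability $1/m$. So, given the path, $w$ has probability at most $m^{-(n-R)}$, with equality if $R=0$.

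Given transition counts $n_{il}$, the path moves from $i$ to $l$ with probability $(\alpha+n_{il})/(k\alpha+\sum_{l'}n_{il'})$. At each step, the conditional probability of a repeat is thus at most $(\alpha+1)n/(k\alpha)\le2n/k$. Hence $\mathbb E\,m^R\le(1+2mn/k)^n$, and $\Pr(R=0)\ge1-2n^2/k$. Therefore
$$1-2n^2/k\ \le\ m^nM_k(w)\ \le\ e^{2mn^2/k},$$
which gives both claims. ∎

## 7 Combining the Bounds

Theorem 1 and Lemmas 8, 9 and 10 treat four ranges of $k$, which together contain every wrong order.

**Theorem 3 (Consistency).** Let $\alpha\ge1$, and let $P$ be a regular source other than the uniform i.i.d. one. Then there is $\delta>0$ such that, almost surely, for all large $n$,
$$\sup_{k\ne r}\frac{M_k(X^n)}{M_r(X^n)}\le n^{-\delta}.$$
At the uniform i.i.d. source, the same holds under any fixed upper bound on $k$, but the unrestricted score is inconsistent.

*Proof.* Take $k_1$ from Lemma 8. Choose $\ell$ large enough for Lemmas 8 and 9, and for Theorem 1 at every $k<k_1$. Let $I_n=\{k\le4n^2:k\ne r\}$. We bound $\sum_{k\in I_n}\pi_k(\mathcal N_k(2\varepsilon_n))$ in three parts.

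- By Theorem 1, the orders $k<k_1$ contribute at most $n^{-d/2-2\delta+o(1)}$, for some $0<\delta\le1/2$.
- By Lemma 8, the orders $k_1\le k\le\log^2n$ contribute at most $n^{-d/2-1+o(1)}$.
- By Lemma 9, the remaining orders contribute at most $Cn^4e^{-c\log^2n}$.

Lemma 3(a) now gives $\sum_{k\in I_n}M_k(E_n)\le n^{-d/2-2\delta+o(1)}$. For a sample size $t$, apply Lemma 3(b) at the power of two $n$ with $n\le t<2n$. Almost surely,
$$\max_{k\le t^2,\ k\ne r}\frac{M_k(X^t)}{P(X^t)}\le t^{-d/2-2\delta+o(1)}.$$

For $k>t^2$, Lemma 10 bounds the same ratio by $e^{2m}m^{-t}/P(X^t)$. The source is ergodic and not uniform, so its entropy rate is below $\log m$. By the Shannon–McMillan–Breiman theorem, this bound decays exponentially almost surely.

Lemma 2, applied to the true parameter, gives $M_r(X^t)/P(X^t)\ge t^{-d/2-o(1)}$. Dividing proves the first claim.

Non-uniformity was used only for $k>\log^2n$, so the argument covers the uniform source under any fixed upper bound. At that source, Theorem 1(b) and Lemma 3 give $m^nM_1(X^n)\to0$ almost surely. On the other hand, $\sup_{k\ne1}m^nM_k(X^n)\ge1$ by Lemma 10. ∎

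The exception is the one that Csiszár and Shields found for observed chains [6]. Theorems 2 and 3 together locate the threshold.

**Corollary 2.** For every alphabet, the unpenalised and unrestricted score is strongly consistent at all regular sources other than the uniform i.i.d. one if and only if $\alpha\ge1$.

## 8 Conclusions

We have determined which symmetric Dirichlet priors make the marginal likelihood a consistent estimator of the order of a regular HMM. Below $\alpha=1$, adding $m$ states can create about $r^2$ zero transitions at the cost of only $O(r)$ new parameters, and a cubic penalty is needed to offset the gain. From $\alpha=1$ onwards, the prior alone suffices. In particular, the uniform prior has a guarantee that the KT prior lacks.

Our results are asymptotic, and the exponent $\delta$ in Theorem 3 is not explicit. They do not cover sources with zero entries, singular transition matrices or repeated emission rows. For $\alpha<1$, the sticky sources form a null set of parameters. It remains open to describe all sources at which the KT score fails, and to find the smallest number of states for which it does.
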